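# On the Performance Loss of Regression-Based Stopping Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Van Roy's performance loss bound for approximate value iteration in optimal stopping. The proof consists of a pointwise inequality and one application of the Pythagorean theorem, and it lowers the constant in the bound from 2.17 to 1. A three-state example shows that no method of choosing basis function weights has a smaller constant.

## 1 Introduction

A common approach to a large optimal stopping problem is to approximate the continuation value function $Q^*$ by a linear combination $\tilde Q$ of basis functions, and to stop once the available payoff is at least $\tilde Q$. Tsitsiklis and Van Roy [4] proposed taking $\tilde Q$ to be the solution of a projected Bellman equation. Algorithms that solve this equation are known as approximate value iteration. Variants appear in [3, 7], and a finite-time analysis in [2].

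Let $J^*$ be the optimal value function, $J^{\tilde\tau}$ the value of the resulting stopping time, and $\alpha$ the discount factor. Let $\Pi$ be the projection onto the span of the basis functions in $L_2(\pi)$, where $\pi$ is an invariant measure. Van Roy [6] rates an algorithm by the least constant $L^*$ for which

$$\|J^*-J^{\tilde\tau}\|_\pi\le\frac{L^*}{1-\alpha}\|Q^*-\Pi Q^*\|_\pi \tag{1.1}$$

holds in every instance. He shows that the idealized choice $\tilde Q=\Pi Q^*$ has $L^*=1$. His main result [6, Theorem 4] is that approximate value iteration has $L^*\le 2.17$. His proof, the only one we know of, combines six lemmas with a numerical maximization over $\alpha$.

We prove this theorem under the same hypotheses, with 1 in place of 2.17. The idea is to keep track of the error $J^*-\max(g,\tilde Q)$, where $g$ is the payoff function. Only this part of the error $Q^*-\tilde Q$ feeds back into the projected Bellman equation, whereas the cost of continuing by mistake is charged to the remaining part. Separating the two parts gives a loss bound with a negative term, and this term cancels the feedback.

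The proof is in Section 4 and depends only on the standard facts in Section 2. Section 3 gives a matching lower bound. Whether $L^*$ can be minimized tractably was left open in [6]. Our two bounds show that approximate value iteration itself attains the minimum.

## 2 Preliminaries

Our setting and notation are those of [6].

### 2.1 Problem Formulation

Let $x_0,x_1,\ldots$ be a time-homogeneous Markov process on a measurable space $\mathcal S$, with transition operator $(PJ)(x)=E[J(x_1)\mid x_0=x]$. Let $\pi$ be an invariant measure, not necessarily finite, and write $\|J\|_\pi^2=\int J^2\,d\pi$. Relations between functions are understood to hold $\pi$-almost everywhere. By Jensen's inequality and invariance,

$$\|PJ\|_\pi^2\le\int P(J^2)\,d\pi=\|J\|_\pi^2. \tag{2.1}$$

Fix a payoff function $g\in L_2(\pi)$ and a discount factor $\alpha\in[0,1)$. A stopping time $\tau$ with values in $\{0,1,\ldots,\infty\}$ earns

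$$J^\tau(x)=E[\alpha^\tau g(x_\tau)\mid x_0=x],$$

where the payoff is zero if $\tau=\infty$.

### 2.2 The Value and Continuation Value Functions

The value function $J^*$ is the supremum of $J^\tau$ over all stopping times. The continuation value function $Q^*$ is the supremum over those with $\tau\ge1$. They satisfy Bellman's equation (see [4, 5]):

$$J^*=\max(g,Q^*),\qquad Q^*=\alpha PJ^*. \tag{2.2}$$

The functions $J^\tau$, $J^*$ and $Q^*$ all lie in $L_2(\pi)$. Indeed, each is dominated in absolute value by $\sum_{t\ge0}\alpha^tP^t|g|$, whose norm is at most $\|g\|_\pi/(1-\alpha)$ by (2.1).

### 2.3 Regression-Based Stopping Times

The greedy stopping time of a function $\tilde Q\in L_2(\pi)$ is $\tilde\tau=\inf\{t\mid g(x_t)\ge\tilde Q(x_t)\}$. By the Markov property,

$$J^{\tilde\tau}=\begin{cases}g&\text{where } g\ge\tilde Q,\\ \alpha PJ^{\tilde\tau}&\text{where } g<\tilde Q.\end{cases} \tag{2.3}$$

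Given basis functions $\phi_1,\ldots,\phi_K\in L_2(\pi)$, we write $\Pi$ for the orthogonal projection onto their span. For weights $r\in\Re^K$, we write $\tau_r$ for the greedy stopping time of $\sum_k r_k\phi_k$.

## 3 Competing with the Best Approximation

We first ask how small the constant in (1.1) could be. It is shown in [6, Theorem 3] that $L^*\ge1$ for the weights of $\Pi Q^*$. The next result, which is not used in Section 4, extends this to every way of choosing weights.

**Theorem 1** *For every $\alpha\in(0,1)$ and $\eta>0$, there is an instance with three states and one basis function such that, for all $r\in\Re$,*

$$\|J^*-J^{\tau_r}\|_\pi\ge\frac{1}{1-\alpha+\eta}\|Q^*-\Pi Q^*\|_\pi>0.$$

**Proof:** Let state 1 be absorbing, and let states 2 and 3 alternate deterministically. With $c=1+\eta$, take

$$\pi=(\eta^2,1,1),\qquad g=(1,1,c/\alpha),\qquad \phi_1=(1,1,\alpha).$$

Then $J^*=(1,c,c/\alpha)$ and $Q^*=(\alpha,c,\alpha c)$. Since $Q^*$ is not a multiple of $\phi_1$,

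$$0<\|Q^*-\Pi Q^*\|_\pi\le\|Q^*-c\phi_1\|_\pi=\eta(1-\alpha+\eta).$$

If $r\le1$, then $\tau_r$ stops at state 2 and loses $\eta$ there. If $r>1$, then $\tau_r$ never stops from state 1 and loses 1 there. Either way, $\|J^*-J^{\tau_r}\|_\pi\ge\eta$. ■

Both sides of the inequality scale alike with $\pi$, so $\pi$ may be normalized to a probability measure.

## 4 Approximate Value Iteration

Approximate value iteration solves the equation $\tilde Q=\Pi F\tilde Q$, where $FQ=\alpha P\max(g,Q)$. We need one lemma, which holds whether or not $\tilde Q$ solves this equation.

**Lemma 1** *If $\tilde Q\in L_2(\pi)$, $\tilde J=\max(g,\tilde Q)$ and $\tilde\tau=\inf\{t\mid g(x_t)\ge\tilde Q(x_t)\}$, then*

$$(1-\alpha)^2\|J^*-J^{\tilde\tau}\|_\pi^2\le\|Q^*-\tilde Q\|_\pi^2-\alpha\|J^*-\tilde J\|_\pi^2.$$

**Proof:** Put $u=Q^*-\tilde Q$, $v=J^*-\tilde J$ and $\ell=J^*-J^{\tilde\tau}$. By (2.2) and (2.3),

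$$\ell=\begin{cases}J^*-g=v&\text{where } g\ge\tilde Q,\\ J^*-Q^*+\alpha P\ell=(v-u)+\alpha P\ell&\text{where } g<\tilde Q.\end{cases}$$

Convexity of the square gives $(a+\alpha b)^2\le a^2/(1-\alpha)+\alpha b^2$ for real $a$ and $b$. So in both cases,

$$\ell^2\le v^2+\frac{(u-v)^2}{1-\alpha}+\alpha(P\ell)^2.$$

At each state, $v=\max(g,Q^*)-\max(g,\tilde Q)$ lies between $0$ and $u$, so $(u-v)^2\le u^2-v^2$. Therefore

$$\ell^2\le\frac{u^2-\alpha v^2}{1-\alpha}+\alpha(P\ell)^2.$$

Integrating against $\pi$ and using $\|P\ell\|_\pi\le\|\ell\|_\pi<\infty$ gives the claim. ■

At a fixed point of $\Pi F$, the right-hand side of Lemma 1 is at most the squared projection error. This yields the main result.

**Theorem 2** *If $\tilde Q=\Pi F\tilde Q$ and $\tilde\tau=\inf\{t\mid g(x_t)\ge\tilde Q(x_t)\}$, then*

$$\|J^*-J^{\tilde\tau}\|_\pi\le\frac{1}{1-\alpha}\|Q^*-\Pi Q^*\|_\pi.$$

**Proof:** Let $\tilde J=\max(g,\tilde Q)$. The function $\Pi Q^*-\tilde Q=\alpha\Pi P(J^*-\tilde J)$ lies in the range of $\Pi$, and has norm at most $\alpha\|J^*-\tilde J\|_\pi$ by (2.1). The Pythagorean theorem therefore gives

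$$\|Q^*-\tilde Q\|_\pi^2\le\|Q^*-\Pi Q^*\|_\pi^2+\alpha^2\|J^*-\tilde J\|_\pi^2.$$

Substituting this into Lemma 1 and using $\alpha^2\le\alpha$, we obtain

$$(1-\alpha)^2\|J^*-J^{\tilde\tau}\|_\pi^2\le\|Q^*-\Pi Q^*\|_\pi^2.$$

■

Theorem 2 implies [6, Theorem 4]. By Theorem 1, its coefficient is the best possible for each $\alpha\in(0,1)$.

Several ingredients of the argument come from earlier work. Inequality (2.1) and the Pythagorean step go back to the analysis of Tsitsiklis and Van Roy [4, 5]. Splitting the loss according to the greedy decision is a two-case version of the four-case split in [6, Lemma 2]. The inequality $v^2+(u-v)^2\le u^2$ is the classical firm nonexpansiveness of projection onto a closed convex set [1, Chapter 4], here the half-line $[g(x),\infty)$.

What we add is the negative term in Lemma 1. Without it, the lemma is the known bound

$$\|J^*-J^{\tilde\tau}\|_\pi\le\frac{1}{1-\alpha}\|Q^*-\tilde Q\|_\pi,$$

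which appears as [6, Theorem 2] and is attributed there to [4]. Combining that bound with the usual estimate $\|Q^*-\tilde Q\|_\pi\le(1-\alpha^2)^{-1/2}\|Q^*-\Pi Q^*\|_\pi$ introduces a factor that is unbounded as $\alpha\uparrow1$.

The proof in [6] avoids this factor by a longer route. It estimates the Bellman residual $F\tilde Q-\tilde Q$ through a further orthogonality construction (Lemma 5 there), and establishes a second contraction estimate, toward the continuation value of $\tilde\tau$ (Lemma 7 there). Triangle inequalities then produce the constant $\sqrt{1-\alpha^2}+\alpha+\alpha^2$, which is maximized over $\alpha$. The negative term makes all of these steps unnecessary.

## 5 Conclusion

Retaining one term in the loss bound for greedy stopping times shortens the analysis of approximate value iteration and makes it sharp. The algorithm has $L^*=1$, the same value as exact projection of $Q^*$, and no choice of weights has a smaller one. This is a worst-case statement about the exact solution of the projected Bellman equation, and it does not rank the two policies on a given instance. Our argument does not provide upper bounds on $L^*$ for the policy iteration and linear programming methods that [6] also asks about.

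## References

[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York, 2011.

[2] J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. arXiv:1806.02450, 2018.

[3] D. S. Choi and B. Van Roy. A generalized Kalman filter for fixed point approximation and efficient temporal-difference learning. *Discrete Event Dynamic Systems*, 16(2), 2006.

[4] J. N. Tsitsiklis and B. Van Roy. Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44(10):1840–1851, 1999.

[5] B. Van Roy. *Learning and Value Function Approximation in Complex Decision Processes*. PhD thesis, Massachusetts Institute of Technology, 1998.

[6] B. Van Roy. On regression-based stopping times. *Discrete Event Dynamic Systems*, 20, 2010. Numbering refers to the manuscript of October 14, 2009.

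[7] H. Yu and D. P. Bertsekas. A least squares Q-learning algorithm for optimal stopping problems. Technical Report LIDS-P-2731, MIT Laboratory for Information and Decision Systems, 2006.
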